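# Exact Semidefinite Certificates for Polynomial Optimization with Many Constraints in Fixed Dimension and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot that plans with reachable sets repeatedly solves polynomial optimization problems (POPs) with two or three variables and hundreds of constraints. The Parallel Constrained Bernstein Algorithm solves them globally, but its complexity bounds assume regular minimizers and depend on the instance. Convex relaxations appear to scale badly here: the published coefficient-independent degree bound is doubly exponential in the number $m$ of constraints, and allows all $2^m$ products of constraints. This paper shows that, for fixed dimension $l$ and degree $d$, one semidefinite program of size polynomial in $m$ decides exactly whether a given number is below the optimal value of a POP on a box. No constraint qualification, positivity margin, or coefficient bound is needed. The contributions are: certificates of degree $O(m)$ when all products are allowed, which is optimal; certificates of degree $O(m\log m)$ that multiply only boundedly many constraints at a time; and certificates of degree $O((m\log m)^l)$ that multiply at most $l$ at a time. For $d\ge l\ge2$, products of $\lfloor l/2\rfloor$ constraints admit no uniform degree bound. The constants depend on $l$ and $d$ and are not explicit, so the results bound certificate size and make no claim about running time.

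## I. Introduction

A robot that plans over a receding horizon solves a new optimization program whenever its sensors report new obstacles. In Reachability-based Trajectory Design (RTD) [2], this program is a Polynomial Optimization Problem (POP). Its variables are the few parameters of a trajectory, its degree is fixed offline, and each sensed obstacle point contributes a constraint. The quantity that grows at runtime is the number $m$ of constraints.

Kousik, Zhang, Zhao, and Vasudevan [1] solve these programs with their Parallel Constrained Bernstein Algorithm (PCBA). Their goal is a proof of global optimality whose cost can be bounded in advance. We consider three properties of such a proof. First, it should be *exact*, so that it can establish every strict lower bound on the optimal value. Second, its size should be *uniform*, however degenerate the obstacles are. Third, it should be *scalable*, with size polynomial in $m$.

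These properties are hard to obtain together. Obstacles can block a passage by an arbitrarily small margin, and different passages can be blocked at unrelated scales. Subdivision must resolve each scale, so the constants in [1] depend on the instance. Algebraic certificates can be independent of scale, but convex relaxations are regarded as unsuited to large $m$ [1, §I].

This paper shows that, for fixed dimension and degree, a convex relaxation has all three properties. The relaxation borrows the cut-off from branch-and-bound. It appends the constraint that the cost is at most $\gamma$, then searches for an algebraic proof that no feasible point remains. We next discuss related work and state our contributions.

### A. Related Work

*1) Branch-and-bound and elimination:* The constrained analysis of PCBA assumes linearly independent active constraints, and bounds memory only after sufficiently many iterations [1]. More generally, the number of surviving boxes depends on the behavior of the problem near its minimizers [3]. Critical point methods decide feasibility with polynomially many arithmetic operations in fixed dimension [4], but they do not give a convex formulation or a certifying polynomial identity.

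*2) Convex relaxations:* The hierarchies of [5], [6] represent the cost minus a constant using sums of squares and the constraints. The hierarchy of [5] converges finitely under optimality conditions [7], at an order that can be bounded using condition numbers of the instance [8]. Without such conditions, the available degree bounds grow as the positivity margin shrinks [9]–[12]. For these representations the growth is unavoidable, even in one variable [13].

*3) The effective Positivstellensatz:* Every infeasible polynomial system has a Krivine–Stengle certificate [14]. Finding one of a given degree is a semidefinite program (SDP) [15], with one block for each subset of the constraints. The closest earlier result to ours is the degree bound of Lombardi, Perrucci, and Roy [16, Theorem 1.4.2], the best published general bound that we know. For fixed $l$ and $d$ it has the form
$$2^{2^{O(m^{2^l})}}.$$
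It covers arbitrary sign conditions and is explicit in $l$ and $d$. We treat strict systems and closed systems on a box, and determine the true dependence on $m$. Sharp bounds were previously obtained for sum-of-squares multipliers on curves [17].

*4) Origins of the tools:* We use Skoda's division theorem [18]–[20], which has been applied to the effective Nullstellensatz [21], [22] and to Hermitian sums of squares [23]. We also use the Wachspress–Warren barycentric coordinates [24], [25] and Shephard's tilings of zonotopes [26]. The reduction to products of $l$ constraints rests on classical arguments with Pfister forms and semiorderings [27], [28]. The example in Theorem 11 adapts one of Jacobi and Prestel [29].

### B. Contributions and Paper Organization

All contributions concern fixed $l$ and $d$. First, we prove that infeasible strict systems, and infeasible closed systems on a box, have certificates of **degree linear in the number of constraints** (§IV). Second, we bound the number of constraints in each product, which gives an **exact SDP of polynomial size** for the cut-off test of §III. Third, we prove that linear degree is necessary, and that the number of factors in Theorem 8 is optimal within a factor of two when $d\ge l\ge 2$ (§V). Notation and cited tools are in §II, and §VI concludes. The longer proofs are in the Appendix.

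## II. Preliminaries

This section fixes notation and states two classical theorems.

### A. Notation

*1) Polynomial notation:* Let $x=(x_1,\dots,x_l)$, and let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$. We abbreviate "sum of squares" to SOS. For a list $f=(f_1,\dots,f_m)$, put $f_I=\prod_{i\in I}f_i$ and $f^\alpha=\prod_i f_i^{\alpha_i}$.

For a real polynomial $F$, let $F^{\rm abs}$ be obtained by taking the absolute value of each coefficient. At points with positive coordinates,
$$(F+G)^{\rm abs}\le F^{\rm abs}+G^{\rm abs},\qquad (FG)^{\rm abs}\le F^{\rm abs}G^{\rm abs}.\tag{1}$$
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $l$ and $d$.

*2) Certificate notation:*

**Definition 1.** Let $T_D^k(f)$ be the set of sums $\sum_{|I|\le k}\sigma_If_I$ in which each $\sigma_I$ is SOS and $\deg(\sigma_If_I)\le D$. We call $D$ the *degree* and $k$ the *product order*. Let $U_D^k(f)$ be the set of polynomials
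$$c\,(f^\alpha)^2f_I+\tau,\qquad c>0,\quad |I|\le k,\quad \tau\in T_D^k(f),$$
whose first term also has degree at most $D$.

Elements of $T^k_D(f)$ are nonnegative where all $f_i\ge0$. Elements of $U^k_D(f)$ are positive where all $f_i>0$. Since $f_If_J=f_{I\cap J}^2f_{I\triangle J}$,
$$T_D^k\cdot T_{D'}^{k'}\subset T_{D+D'}^{k+k'},\qquad U_D^k\cdot U_{D'}^{k'}\subset U_{D+D'}^{k+k'}.\tag{2}$$
Multiplying by an SOS does not raise the product order. If each $A_j$ is SOS and $A_j\in c_j+T^k_{D_j}$ with $c_j>0$, then induction on the identity $A_1A_2=c_2A_1+A_1(A_2-c_2)$ gives
$$\textstyle\prod_jA_j\in\prod_jc_j+T^k_{\sum_j D_j}.\tag{3}$$

### B. Polynomial Optimization Problems

We study
$$p^*=\min\{p(x):\ g_i(x)\ge0,\ i=1,\dots,m\},\tag{P}$$
where $p,g_i\in\mathbb R_d[x]$ and $d,m\ge2$. The list $g$ always includes the box constraints $x_j(1-x_j)\ge0$ for $j=1,\dots,l$. An equality is written as two inequalities. We set $p^*=+\infty$ if (P) is infeasible. In RTD, the remaining constraints come from evaluating one reachable-set polynomial at the sensed obstacle points.

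### C. The Positivstellensatz

**Theorem 2** (Krivine, Stengle; see [14, §4.4])**.** *Suppose that a finite polynomial system $a_i\ge0$, $b_j>0$, $e_k=0$ has no real solution. Then $(\prod_jb_j)^{2n}+\tau+\iota=0$ for some $n\in\mathbb N$, some sum $\tau$ of squares times products of the $a_i$ and $b_j$, and some $\iota$ in the ideal generated by the $e_k$.*

We apply this theorem only to a system determined by $l$ and $d$, so we need no degree estimate for it.

### D. The Division Theorem

**Theorem 3** (Skoda [18], [19]; see [20, Ch. VIII, §9])**.** *Let $Y$ be a Stein manifold with a locally biholomorphic map to $\mathbb C^l$, and let $dV$ be the pullback of Lebesgue measure. Let $\psi$ be smooth and plurisubharmonic. Let $s=(s_1,\dots,s_n)$ be holomorphic and not identically zero on any component. If $h$ is holomorphic and the right side below is finite, then $h=\sum_js_jh_j$ for holomorphic $h_j$ with*
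$$\int_Y\sum_j|h_j|^2\,\|s\|^{-4l}e^{-\psi}dV\le2\int_Y|h|^2\,\|s\|^{-4l-2}e^{-\psi}dV .$$

In the usual notation this is the case $\alpha=2$, $q=l$, with $s$ padded by zeros if necessary. Neither the exponent nor the constant depends on $n$.

## III. The Semidefinite Cut-Off Test

This section defines the test and uses it in a bisection algorithm.

**Definition 4.** A number $\gamma$ *passes the $(D,k)$-test* if
$$-1\in T_D^k(g_1,\dots,g_m,\gamma-p).$$
The test is *exact* for (P) if the numbers that pass are precisely those with $\gamma<p^*$.

The test is an SDP feasibility problem in the Gram matrices of the $\sigma_I$. A number that passes always satisfies $\gamma<p^*$, because a feasible point with $p\le\gamma$ would give $-1\ge0$.

> **Algorithm 1: Semidefinite Cut-Off Bisection**
>
> **Inputs:** problem (P), parameters $(D,k)$, and tolerance $\epsilon>0$.
>
> **Outputs:** an interval, or a report of infeasibility.
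>
> 1. Let $p_{\rm lo}$ and $p_{\rm up}$ be the least and greatest Bernstein coefficients of $p$ on $[0,1]^l$.
> 2. If $p_{\rm up}$ passes the test, report infeasibility and stop.
> 3. While $p_{\rm up}-p_{\rm lo}>\epsilon$, test $\gamma=(p_{\rm lo}+p_{\rm up})/2$. Set $p_{\rm lo}\gets\gamma$ if it passes, and $p_{\rm up}\gets\gamma$ otherwise.
> 4. Return $[p_{\rm lo},p_{\rm up}]$.

### A. Algorithm Summary

The Bernstein coefficients enclose the range of $p$ on the box. If the test is exact, Line 2 therefore detects infeasibility correctly, and Line 3 maintains $p_{\rm lo}\le p^*\le p_{\rm up}$. The domain is never subdivided, and the size of the SDP does not grow as $\epsilon$ shrinks.

### B. Advantages and Disadvantages

As §IV shows, exact parameters can be chosen from $l$, $d$, and $m$ alone. The minimizers may be degenerate or infinite in number, and the feasible set may have empty interior.

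However, our constants come from compactness arguments and may be enormous. We do not bound the bit size of a certificate or the conditioning of the SDP, and we assume that each test is decided exactly. The algorithm also returns no minimizer. We do not propose it as an onboard replacement for PCBA.

## IV. Complexity Analysis

This section bounds the degree and product order needed for exactness. Theorems 5, 6, and 8 are proved in the Appendix.

### A. Positivity with a Coefficient Margin

We begin with polynomials whose positivity survives a fixed relative change in each coefficient.

**Theorem 5.** *Let $F_1,\dots,F_r\in\mathbb R[t_1,\dots,t_m]$ be nonzero and of degree at most $E\ge1$, and let $\eta>0$. Suppose that for every $t\in\mathbb R^m_{>0}$ there is a $j$ with $F_j(t)\ge\eta F_j^{\rm abs}(t)$. Let $f_1,\dots,f_m\in\mathbb R_d[x]$ be nonzero. Then*
$$\sum_j\sigma_jF_j(f)\in U_D^k(f)\quad\text{for some }\sigma_j\in T_D^k(f)$$
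*in each of the following cases, where $C=C(l,d,r,\eta)$:*

*(a) $D=C(E+m)$ and $k=m$;*

*(b) $D=CE\log(ME)$ and $k=C\kappa$, provided that each $F_j$ has at most $M\ge2$ monomials and each monomial has at most $\kappa\ge1$ odd exponents.*

This resembles Pólya's theorem [30], with an important difference. The margin is measured against $F_j^{\rm abs}$, so the $F_j$ may approach zero at the boundary of the orthant.

### B. Strict Inequalities

**Theorem 6.** *For all $l$ and $d$ there are constants $C$ and $\kappa$ with the following property. Let $m\ge2$ and $f_1,\dots,f_m\in\mathbb R_d[x]$, and suppose that no $x\in\mathbb R^l$ has $f_i(x)>0$ for all $i$. Then*
$$0\in U^m_{Cm}(f)\qquad\text{and}\qquad0\in U^\kappa_{Cm\log m}(f).$$

Theorem 6 assumes no margin, so its proof must create one. We view the $f_i$ as linear forms in the monomials of $x$. Infeasibility then says that an open polyhedral cone misses a fixed semialgebraic set. Barycentric coordinates of degree $O(m)$ attach to each point of the cone an ellipsoid inside the cone.

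An ellipsoid has a bounded number of parameters. We show that a fixed finite list of polynomials in these parameters distinguishes ellipsoids that miss the set from ellipsoids centered on it, with a margin independent of the instance. Theorem 5 converts that margin into algebraic identities.

### C. Constrained Optimization

**Theorem 7.** *For all $l$ and $d$ there are constants $C$ and $\kappa$ such that the following tests are exact for every problem (P):*

*(a) the $(Cm,\ m+1)$-test;*

*(b) the $(Cm\log m,\ \kappa)$-test.*

*Proof.* Let $\gamma<p^*$, and append $g_{m+1}=\gamma-p$ to $g$. For $0<\delta\le1$, the sets $\{x:g_i(x)+\delta\ge0\ \forall i\}$ are compact, because $g$ includes the box constraints. They are nested and have empty intersection, so they are empty for all small $\delta$. Fix such a $\delta$ for which no $f_i=g_i+\delta$ is the zero polynomial. Theorem 6 gives
$$c\,(f^\alpha)^2f_I+\tau=0,\qquad\tau\in T^k_D(f),$$
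with $(D,k)$ as in (a) or (b).

Expanding products shows that $T^k_D(f)\subset T_D^k(g)$ and that
$$(f^\alpha)^2f_I\in\delta^{|I|}(f^\alpha)^2+T^k_D(g).$$
Since $f_i^2=\delta^2+2\delta g_i+g_i^2$, relation (3) shows that $(f^\alpha)^2$ is a positive constant plus an element of $T^1_D(g)$. Thus $T_D^k(g)$ contains a negative constant, and hence contains $-1$. ∎

Part (b) already gives an SDP of polynomial size, but the exponent depends on the unspecified constant $\kappa$. The next theorem makes the exponent explicit and independent of $d$.

**Theorem 8.** *For all $l$ and $d$ there is a constant $C$ such that the $(C(m\log m)^l,\ l)$-test is exact for every problem (P).*

The Segway problems of [1] have $l=2$, so products of pairs of constraints suffice for them.

**Corollary 9.** *Take $(D,k)$ from Theorem 7 or 8, and suppose that each test is decided exactly. Let $\Delta\ge\epsilon$ bound the initial value of $p_{\rm up}-p_{\rm lo}$. After at most $1+\lceil\log_2(\Delta/\epsilon)\rceil$ tests, Algorithm 1 correctly reports infeasibility or encloses $p^*$ in an interval of length at most $\epsilon$.*

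*Proof.* The test is exact, and each pass through Line 3 halves the interval. ∎

### D. Memory Usage

The $(D,k)$-test has one block for each $I$ with $|I|\le k$. Each block has order $O(D^l)$, and there are $O(D^l)$ linear equations.

| Result | Degree | Product order | Blocks | Order of each block |
|---|---|---|---|---|
| Theorem 7(a) | $O(m)$ | $m+1$ | $2^{m+1}$ | $O(m^l)$ |
| Theorem 7(b) | $O(m\log m)$ | $\kappa$ | $O(m^\kappa)$ | $O((m\log m)^l)$ |
| Theorem 8 | $O((m\log m)^l)$ | $l$ | $O(m^l)$ | $O((m\log m)^{l^2})$ |

The first SDP has exponentially many blocks. By Carathéodory's theorem for cones, however, the certificate itself needs only $O(m^l)$ terms of the form $s^2g_I$.

### E. Summary

In fixed dimension and degree, each strict lower bound for a POP on a box is certified by one polynomial identity with polynomially many real coefficients. Next, we show which parts of these bounds cannot be improved.

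## V. Evaluation on Hard Problems

This section proves two lower bounds. Both use infeasible problems with $p=0$ and $\gamma=1$, so the cut-off constraint is trivial.

Both also use the following *limit argument*. Consider constraint lists that converge to a list $g$ of nonzero polynomials, with the degree of each entry constant. Suppose that each list has a certificate of degree $D$ and product order $k$. Move the constant $1$ into $\sigma_\emptyset$, scale the Gram matrices to have total trace one, and pass to a convergent subsequence. This gives
$$\sum_{|I|\le k}\sigma_Ig_I=0,\qquad\deg(\sigma_Ig_I)\le D,\tag{4}$$
where the $\sigma_I$ are SOS and not all zero.

### A. Increasing Number of Constraints

**Theorem 10.** *Let $l\ge1$, $m\ge l+2$, and $D<m-l-1$. There is a problem (P) with $d=2$ for which the $(D,m+1)$-test is not exact.*

*Proof.* Put $n=m-l-1$. To the box constraints add
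$$(x_1-i/n)^2-\rho^2\ge0,\qquad i=0,\dots,n.$$
The system is infeasible for $\rho>1/(2n)$. If the test were exact for all such $\rho$, we would obtain (4) at $\rho=1/(2n)$.

At this value, all constraints hold on the $n$ slices of the box given by $x_1=(i+\frac12)/n$, $0\le i<n$. Each term of (4) is nonnegative on these slices, so each term vanishes on them. A nonzero term is then divisible by $n$ distinct linear factors, which contradicts $D<n$. ∎

### B. Necessity of Products

**Theorem 11.** *Let $d\ge l\ge2$ and $k\le\lfloor l/2\rfloor$. For every $D$, there is a problem (P) with $m=2l+1$ for which the $(D,k)$-test is not exact.*

*Proof.* Change coordinates so that the box is $[-1,1]^l$. For $\delta>0$, the system
$$1-x_j^2\ge0,\qquad x_j\ge0\quad(j=1,\dots,l),\qquad-x_1\cdots x_l-\delta\ge0$$
is infeasible. If the test were exact for all $\delta>0$, we would obtain (4) at $\delta=0$.

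Fix a monomial order. The least term of a nonzero SOS has a positive coefficient and even exponents. If $I$ omits the last constraint, the least term of a nonzero $\sigma_Ig_I$ is therefore positive and has at most $k$ odd exponents. If $I$ contains the last constraint, that term is negative and has at least $l-k+1>k$ odd exponents. The least monomial occurring in (4) cannot cancel, a contradiction. ∎

### C. Summary

With all products allowed, the worst-case degree is $\Theta(m)$. The degree in Theorem 7(b) is optimal up to a logarithm. For $d\ge l\ge2$, the least product order that admits a uniform degree bound lies between $\lfloor l/2\rfloor+1$ and $l$. In the plane it is exactly two.

## VI. Conclusion

Reachability-based planning produces POPs with few variables and many constraints. For fixed dimension and degree, we have shown that such problems on a box admit exact semidefinite tests of polynomial size, with no regularity assumption. We have also shown that the optimal certificate degree is linear in the number of constraints. We have not proved that degree $O(m)$ and product order $l$ can be achieved together. It also remains open whether the constants can be made small enough for use on a robot.

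## Appendix: Proofs

### A. Theorem 5 (Positivity with a Coefficient Margin)

We first show that an inequality between moduli at complex points yields a real certificate.

**Lemma 12.** *Let $f_1,\dots,f_m\in\mathbb R_d[x]$ be nonzero, and put $G=f_1\cdots f_m$ and*
$$Y=\{(x,y)\in\mathbb C^l\times\mathbb C^m:\ y_i^2=f_i(x)\ne0\ \ \forall i\}.$$
*We allow $m=0$, in which case $G=1$ and $Y=\mathbb C^l$. Let $(s_j)$ and $(q_k)$ be finite lists, each entry a real polynomial in $x$ times a monomial in $y$, with $s_1\neq0$. Suppose that their squares, which are polynomials in $x$, have degree at most $E$. Suppose also that*
$$\sum_j|s_j|^2\ge4\sum_k|q_k|^2\quad\text{on }Y.$$
*Then, for $D=(2l+1)E+2dm+2l+2$, there are $\sigma,\tau\in T^m_D(f)$ with*
$$\sigma\cdot\Big(\sum_js_j^2-\sum_kq_k^2\Big)=s_1^{4l+2}G+\tau .$$

*Proof.* Write $S=\sum_js_j^2$ and $Q=\sum_kq_k^2$.

*Step 1 (A finite-dimensional Hilbert space).* The manifold $Y$ is a finite unramified cover of $\mathbb C^l\setminus\{G=0\}$, so it is Stein. The function
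$$\psi=\log|G|+(l+1)\log(1+\|x\|^2)$$
is smooth and plurisubharmonic on $Y$. Let $\mathcal H$ be the space of holomorphic functions on $Y$ with
$$\|h\|_{\mathcal H}^2=\int_Y|h|^2\|s\|^{-4l}e^{-\psi}dV<\infty.$$
It contains $h_0=s_1^{2l}y_1\cdots y_m$, whose integrand is at most $(1+\|x\|^2)^{-l-1}$.

Averaging over sign changes of $y$ writes each $h\in\mathcal H$ uniquely as $\sum_Iy_Ih_I(x)$, with $h_I$ holomorphic off $\{G=0\}$. The weight depends only on $x$, so summing over each fiber gives
$$\|h\|^2_{\mathcal H}=2^m\sum_I\int_{\mathbb C^l}|h_I|^2\,|f_I|\,\|s\|^{-4l}e^{-\psi}dV.$$
Put $\Lambda=lE+dm/2+l+1$. The factor $|f_I|\,\|s\|^{-4l}e^{-\psi}$ is at least a positive multiple of $(1+\|x\|^2)^{-\Lambda}$. Hence $h_I$ is locally square integrable, and it extends holomorphically across $\{G=0\}$. The same bound forces this entire function to be a polynomial of degree at most $\Lambda$. Thus $\mathcal H$ is a finite-dimensional subspace of the ring $\mathbb C[x,y]/(y_i^2-f_i)_i$.

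*Step 2 (From functions to certificates).* In this ring, let $h^*$ be obtained by conjugating the coefficients of $h$. The component of $hh^*$ that is free of $y$ is
$$[h]=\sum_If_I\,h_Ih_I^* .$$
Each $h_Ih_I^*$ is a sum of two real squares, so $[h]\in T^m_{2\Lambda+dm}(f)$ for $h\in\mathcal H$. Since $s_j^*=s_j$, Lagrange's identity gives, for $a_j\in\mathcal H$,
$$S\sum_j[a_j]-\Big[\sum_js_ja_j\Big]=\sum_{i<j}[s_ia_j-s_ja_i]\in T_D^m(f).\tag{5}$$
Here we used $D=2\Lambda+dm+E$.

*Step 3 (Contraction).* For $h\in\mathcal H$, apply Theorem 3 to each $q_kh$. This gives $q_kh=\sum_js_ja_{kj}$ with
$$\sum_{k,j}\|a_{kj}\|^2_{\mathcal H}\le2\int_Y|h|^2\,\frac{\sum_k|q_k|^2}{\|s\|^2}\,\|s\|^{-4l}e^{-\psi}dV\le\tfrac12\|h\|_{\mathcal H}^2 .$$
Because $[q_kh]=q_k^2[h]$, summing (5) over $k$ gives
$$S\sum_{k,j}[a_{kj}]-Q[h]\in T^m_D(f).$$

Start with $h_0$, and repeatedly replace every function by its family $(a_{kj})$. Let $\rho_n$ be the sum of $[h]$ over the $n$th generation. Then
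$$S\rho_{n+1}-Q\rho_n=\tau_n\in T^m_D(f).$$
The squared norms in generation $n$ sum to at most $2^{-n}\|h_0\|^2_{\mathcal H}$. Since $\mathcal H$ is finite-dimensional, the Gram matrices of $\rho_n$ and $\tau_n$ decay geometrically. Their sums converge to positive semidefinite matrices, so $\sigma=\sum_n\rho_n$ and $\sum_n\tau_n$ lie in $T_D^m(f)$. Summing the identities gives
$$(S-Q)\sigma=S\rho_0+\sum_n\tau_n .$$
Finally, $\rho_0=s_1^{4l}G$, so $S\rho_0\in s_1^{4l+2}G+T^m_D(f)$. ∎

*Proof of Theorem 5.* Constants in this proof may also depend on $r$ and $\eta$.

*Step 1 (Reduction to one inequality).* The polynomials $P_j=F_j^{\rm abs}$ and $A_j=P_j+F_j$ have nonnegative coefficients. Choose $n$ with $(1+\eta)^n\ge8r$, and set
$$Q=\prod_jP_j^n,\qquad S=\frac1r\sum_jA_j^n\prod_{i\ne j}P_i^n .$$
At each $t>0$, some $j$ has $A_j\ge(1+\eta)P_j$. Therefore
$$S(t)\ge8Q(t)\quad\text{for all }t\in\mathbb R^m_{\ge0},\tag{6}$$
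where the boundary case follows by continuity. Factoring $A_j^n-P_j^n$ gives
$$S-Q=\sum_jB_jF_j,\tag{7}$$
where each $B_j$ has nonnegative coefficients. Every monomial of $S$, $Q$, or $B_j$ is a product of at most $nr$ monomials of $F_1,\dots,F_r$.

*Step 2 (Part (a)).* For each term $c\,t^\alpha$ of $S$, put $\sqrt c\,y^\alpha$ in the list $s$. Form the list $q$ from $Q$ in the same way. On $Y$,
$$\sum_js_j^2=S(f),\qquad\sum_j|s_j|^2=S(|f_1|,\dots,|f_m|),$$
and likewise for $q$ and $Q$. By (6), Lemma 12 applies. It gives $\sigma\in T^m_{D}(f)$ with $\sigma\cdot(S-Q)(f)\in U^m_D(f)$ and $D=O(E+m)$. By (7), we may take $\sigma_j=\sigma B_j(f)$.

*Step 3 (Sign vectors for part (b)).* To limit the product order, we avoid the square roots $y_i$. Let $\pi_1,\dots,\pi_L\in\mathbb R[x]$ be the terms of $S$ evaluated at $f$, where $L\le M^{nr}$. For $\zeta\in\{0,\pm1\}^L$, put $S_\zeta=\sum_\nu\zeta_\nu\pi_\nu$.

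Let $\mathcal Z$ consist of $(1,0,\dots,0)$ and all sign vectors of $(\operatorname{Re}\pi_\nu(z))_\nu$ and of $(\operatorname{Im}\pi_\nu(z))_\nu$, for $z\in\mathbb C^l$. A family of $L$ polynomials of degree at most $e\ge1$ in $2l$ real variables has $O((Le)^{2l})$ sign vectors [31]. Hence $\log|\mathcal Z|=O(\log(ME))$.

For each $z$, one of $\sum_\nu|\operatorname{Re}\pi_\nu(z)|$ and $\sum_\nu|\operatorname{Im}\pi_\nu(z)|$ is at least half of $\sum_\nu|\pi_\nu(z)|$. The corresponding $\zeta\in\mathcal Z$ satisfies, by (6),
$$|S_\zeta(z)|\ge\tfrac12S(|f_1(z)|,\dots,|f_m(z)|)\ge4\,|Q(f(z))|.$$

*Step 4 (Part (b)).* Choose $b=O(\log(ME))$ with $16^b\ge4|\mathcal Z|$. Apply Lemma 12 with no variables $y$, with $s_\zeta=S_\zeta^b/\sqrt{|\mathcal Z|}$, and with the single function $q=Q(f)^b$. List $(1,0,\dots,0)$ first. We obtain $c>0$ and SOS polynomials $\sigma,\tau$ of degree $O(Eb)$ with
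$$\frac{\sigma}{|\mathcal Z|}\sum_\zeta\big(S_\zeta^{2b}-Q(f)^{2b}\big)=c\,\pi_1^{b(4l+2)}+\tau .$$
Each difference on the left is $S_\zeta^2-Q(f)^2$ times an SOS. So the left side equals $\sum_\zeta\rho_\zeta\,(S_\zeta^2-Q(f)^2)$, with each $\rho_\zeta$ SOS. Rearranging gives
$$\Big(\sum_\zeta\rho_\zeta\Big)(S+Q)(f)\,(S-Q)(f)=c\,\pi_1^{b(4l+2)}+\tau+\sum_\zeta\rho_\zeta\big(S(f)^2-S_\zeta^2\big).$$
Now
$$S(f)^2-S_\zeta^2=\sum_{\nu,\nu'}(1-\zeta_\nu\zeta_{\nu'})\,\pi_\nu\pi_{\nu'}.$$
This is a nonnegative combination of monomials in $f$, each with at most $2nr\kappa$ odd exponents. The same holds for $((S+Q)B_j)(f)$. Also, $\pi_1^{b(4l+2)}$ is a positive multiple of the square of a monomial in $f$. Substituting (7) proves (b). ∎

### B. Theorem 6 (Strict Inequalities)

By increasing $d$, assume that it is even and positive. Let $N=\dim\mathbb R_d[x]$, and let $u(x)\in\mathbb R^N$ be the vector of monomials, with first entry $1$. Put
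$$\mathcal V=\{c\in\mathbb R^N:\ c=c_1u(x)\text{ for some }x\in\mathbb R^l\},\qquad R=2^{N+1}.$$

Let $\mathcal A$ be the space of pairs $a=(c,H)$, where $c\in\mathbb R^N$ and $H$ is a symmetric $N\times N$ matrix. For $H\succ0$, let $\mathcal E(a)=c+H^{1/2}\mathbb B$, where $\mathbb B$ is the closed unit ball. For a polynomial $\Psi$ on $\mathcal A$, let $\|\Psi\|_a$ be the sum of the absolute values of the coefficients of
$$(c',H')\mapsto\Psi\big(H^{1/2}c',\,H^{1/2}H'H^{1/2}\big).$$
This measures $\Psi$ in coordinates that make $\mathcal E(a)$ a unit ball.

We need three lemmas. The first is a conic form of Warren's construction [24].

**Lemma 13.** *Let $\ell_1,\dots,\ell_m$ be linear forms that span the dual of $\mathbb R^N$. Suppose that $P^\circ=\{u:\ell_i(u)>0\ \forall i\}$ is nonempty. There are distinct index sets $I_1,\dots,I_n$ of size $N-1$, and vectors $v_1,\dots,v_n$ in the closure of $P^\circ$ that span $\mathbb R^N$, with the following property. If*
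$$\beta_j(t)=\frac{t_1^2\cdots t_m^2}{t_{I_j}},\qquad b(u)=\sum_j\beta_j(\ell(u))\,v_j,$$
*then $u_1\,b(u)=b_1(u)\,u$ for every $u\in\mathbb R^N$.*

*Proof.* Regard the $\ell_i$ as vectors. They generate a pointed, full-dimensional cone $K$. Triangulate each facet of $K$ into simplicial cones generated by some of the $\ell_i$, and let the $I_j$ index these cones. Let $v_j$ be the inner normal of the corresponding facet, with length equal to the $(N-1)$-volume of the parallelepiped spanned by $\{\ell_i\}_{i\in I_j}$. Then $\ell_i(v_j)\ge0$ for all $i$. The $v_j$ span $\mathbb R^N$ because $K$ is pointed.

For $u\in P^\circ$, the divergence theorem applied to $\xi\mapsto e^{-\langle\xi,u\rangle}$ gives
$$u\int_Ke^{-\langle\xi,u\rangle}d\xi=\sum_j\frac{v_j}{\prod_{i\in I_j}\ell_i(u)} .$$
So $b(u)$ is parallel to $u$ on an open set. The claimed polynomial identity follows. ∎

**Lemma 14.** *Let $v_1,\dots,v_n$ span $\mathbb R^N$. There is a polynomial map $a(\beta)=(c(\beta),H(\beta))$ of degree at most $2N+2$, with $c(\beta)$ equal to a scalar polynomial times $\sum_j\beta_jv_j$, such that for every $\beta\in\mathbb R^n_{>0}$:*

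*(a) $H(\beta)\succ0$ and $\|H(\beta)^{-1/2}c(\beta)\|\le R$;*

*(b) $\mathcal E(a(\beta))$ lies in the interior of the cone generated by the $v_j$;*

*(c) $(\Psi\circ a)^{\rm abs}(\beta)\le R^{2\deg\Psi}\,\|\Psi\|_{a(\beta)}$ for every nonzero polynomial $\Psi$ on $\mathcal A$.*

*Proof.* *Step 1 (The map).* Let $Z(\beta)=\sum_j[-\beta_jv_j,\beta_jv_j]$. This zonotope is tiled by parallelepipeds
$$\sum_{j\notin B}\varepsilon_{B,j}\beta_jv_j+\sum_{j\in B}[-\beta_jv_j,\beta_jv_j],$$
one for each index set $B$ of a basis, with signs $\varepsilon_{B,j}=\pm1$ [26]. The signs can be chosen independently of $\beta>0$. To see this, lift the $v_j$ to $\mathbb R^{N+1}$ with generic heights, and project the lower facets of the lifted zonotope. The sign $\varepsilon_{B,j}$ records on which side of the span of the lifted basis the lift of $v_j$ lies. Positive rescaling of the lifted vectors does not change that side.

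The tile indexed by $B$ has volume $\omega_B(\beta)=2^N|\det(v_j)_{j\in B}|\prod_{j\in B}\beta_j$. Put $\omega=\sum_B\omega_B$. Integrating over each tile gives
$$\int_{Z(\beta)}yy^\top dy=\sum_B\omega_B(\beta)\sum_{i,j}\theta_{Bij}\,\beta_i\beta_j\,v_iv_j^\top,\tag{8}$$
with constants $|\theta_{Bij}|\le1$. Define
$$c(\beta)=\omega(\beta)\sum_j\beta_jv_j,\qquad H(\beta)=\omega(\beta)\int_{Z(\beta)}yy^\top dy .$$
By (8), these are polynomials of degree at most $2N+2$.

*Step 2 (Parts (a) and (b)).* The matrix $H$ is the second moment matrix of the uniform distribution on the symmetric convex body $W=\omega Z$. Let $h_W$ be the support function of $W$. We claim that, for $\xi\ne0$,
$$R^{-2}h_W(\xi)^2\le\xi^\top H\xi<h_W(\xi)^2.\tag{9}$$
The upper bound is immediate. For the lower bound, let $y\in W$ attain $h_W(\xi)$. The set $\frac34y+\frac14W$ lies in $W$ and has relative volume $4^{-N}$. On it, $\langle\xi,\cdot\rangle\ge h_W(\xi)/2$. This proves (9).

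Thus $H^{1/2}\mathbb B\subset\operatorname{int}W$ and $W\subset RH^{1/2}\mathbb B$. Part (a) follows because $c\in W$. Part (b) follows because $c+W$ lies in the cone.

*Step 3 (Part (c)).* Fix $\hat\beta>0$, and let $L=H(\hat\beta)^{-1/2}$. At $\hat\beta$ we have $LW\subset R\mathbb B$. So for each coordinate $k$,
$$\omega(\hat\beta)\sum_j\hat\beta_j\,|(Lv_j)_k|\le R.$$
The $\omega_B$ have nonnegative coefficients. By (8), every entry $\phi$ of the polynomial map $\beta\mapsto(Lc(\beta),LH(\beta)L)$ therefore satisfies $\phi^{\rm abs}(\hat\beta)\le R^2$. Substituting these entries into the polynomial that defines $\|\Psi\|_{a(\hat\beta)}$ gives $\Psi\circ a$. Part (c) now follows from (1). ∎

Call $a=(c,H)$ *free* if $H\succ0$, $\|H^{-1/2}c\|\le R$, and $\mathcal E(a)\cap\mathcal V=\emptyset$. Given $\eta>0$, call a set $J$ of polynomials on $\mathcal A$ *blocking* if every free $a$ satisfies $\Psi(a)\ge\eta\|\Psi\|_a$ for some $\Psi\in J$.

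**Lemma 15.** *There are $\eta>0$ and a finite set $\mathcal F$ of nonzero polynomials on $\mathcal A$, depending only on $l$ and $d$, with the following property. For every $a'=(c',H')\in\mathcal A$ with $c'\in\mathcal V$, the set $\{\Psi\in\mathcal F:\Psi(a')\le0\}$ is blocking.*

*Proof.* *Step 1 (A random simplex).* By quantifier elimination, whether $\operatorname{conv}(Y_0,\dots,Y_N)$ meets $\mathcal V$ is determined by the signs of finitely many nonzero polynomials $p_1,\dots,p_r$ in $Y=(Y_0,\dots,Y_N)$. Let $e$ bound their degrees.

Let $U_0,\dots,U_N$ be independent and uniform in $\mathbb B$. For $H\succ0$, put $Y_a=(c+H^{1/2}U_i)_{i}$, and let $\pi(a)$ be the probability that $\operatorname{conv}Y_a$ meets $\mathcal V$. If $a$ is free, then $\pi(a)=0$. If $c\in\mathcal V$, then $\pi(a)\ge2^{-N}$, since $\operatorname{conv}(U_0,\dots,U_N)$ contains the origin with probability $2^{-N}$ [32].

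*Step 2 (Finitely many moments suffice).* Define
$$\mu_\alpha(a)=\mathbb E\prod_jp_j(Y_a)^{\alpha_j},\qquad\nu_j(a)=\mathbb E\,p_j(Y_a)^2>0,\qquad M_\alpha=\frac{\mu_\alpha}{\sqrt{\nu^\alpha}}.$$
By rotational invariance, $\mathbb E\langle\xi,H^{1/2}U_0\rangle^k$ vanishes for odd $k$ and is a constant times $(\xi^\top H\xi)^{k/2}$ for even $k$. Polarization shows that $\mu_\alpha$ and $\nu_j$ are polynomials on $\mathcal A$.

Let $\mathcal K$ be the compact set of $r$-tuples of polynomials in $(U_0,\dots,U_N)$, each of degree at most $e$ and with $L^2$ norm one. The tuple $(p_j(Y_a)/\sqrt{\nu_j(a)})_j$ lies in $\mathcal K$, and its mixed moments are the $M_\alpha(a)$. Define $\pi$ on $\mathcal K$ as the probability of the sign patterns from Step 1.

This function is continuous by dominated convergence, because a nonzero polynomial vanishes only on a null set. Two tuples with the same mixed moments have the same law, since they are bounded, and hence the same value of $\pi$. So every pair in the compact set
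$$\{(X,X')\in\mathcal K^2:\ |\pi(X)-\pi(X')|\ge2^{-N}\}$$
differs in some moment. By compactness, there are a finite set $A$ and $\theta>0$ such that, whenever $a$ is free, $c'\in\mathcal V$, and $H'\succ0$,
$$|M_\alpha(a)-M_\alpha(a')|>6\theta\quad\text{for some }\alpha\in A.\tag{10}$$
Let $B$ bound the absolute values of these finitely many moments on $\mathcal K$.

*Step 3 (The family and its norms).* Let $\mathcal F$ consist of the leading principal minors of $H$, together with the nonzero polynomials among
$$\pm\mu_\alpha,\qquad\pm(\mu_\alpha^2-k^2\theta^2\nu^\alpha),$$
for $\alpha\in A$ and integers $1\le k\le B/\theta+2$.

Fix a free $a=(c,H)$, and put $\tilde p_j(Y)=p_j(H^{1/2}Y_0,\dots,H^{1/2}Y_N)$. The number $\nu_j(a)$ is the mean square of $\tilde p_j$ over a product of unit balls whose centers have norm at most $R$. By equivalence of norms, the coefficients of $\tilde p_j$ are $O(\sqrt{\nu_j(a)})$. The polynomial that defines $\|\mu_\alpha\|_a$ is the image of $\prod_j\tilde p_j^{\alpha_j}$ under a fixed linear map, namely expectation at $Y_{(c',H')}$. The same applies to $\nu_j$. Hence, for $\alpha\in A$,
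$$\|\mu_\alpha\|_a\le C\sqrt{\nu^\alpha(a)},\qquad\|\mu_\alpha^2-k^2\theta^2\nu^\alpha\|_a\le C\nu^\alpha(a).\tag{11}$$

For a leading principal minor $\Delta$, orthonormalizing the corresponding rows of $H^{1/2}$ gives
$$\Delta(H^{1/2}H'H^{1/2})=\Delta(H)\det(OH'O^\top),$$
where $O$ has orthonormal rows. Thus $\|\Delta\|_a\le C\Delta(H)$.

*Step 4 (Separation).* For this free $a$, select the following members of $\mathcal F$:

- all leading principal minors;
- for each $\alpha\in A$, the polynomial $k^2\theta^2\nu^\alpha-\mu_\alpha^2$, where $\theta\le k\theta-|M_\alpha(a)|<2\theta$;
- for each $\alpha\in A$ with $|M_\alpha(a)|\ge2\theta$, the polynomials $\operatorname{sign}(M_\alpha(a))\,\mu_\alpha$ and $\mu_\alpha^2-k^2\theta^2\nu^\alpha$, where $\theta\le|M_\alpha(a)|-k\theta<2\theta$.

At $a$, each selected difference is at least $\theta^2\nu^\alpha(a)$, and each selected $\pm\mu_\alpha$ is at least $2\theta\sqrt{\nu^\alpha(a)}$. By Step 3, every selected $\Psi$ satisfies $\Psi(a)\ge\eta\|\Psi\|_a$, for some $\eta>0$ depending only on $l$ and $d$.

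Suppose that all selected polynomials were positive at $a'$. The minors would give $H'\succ0$. If $|M_\alpha(a)|\ge2\theta$, the other polynomials would give $|M_\alpha(a)-M_\alpha(a')|<2\theta$. If $|M_\alpha(a)|<2\theta$, they would give $|M_\alpha(a')|<4\theta$. Together these contradict (10). So some selected $\Psi$ has $\Psi(a')\le0$. Since $a$ was an arbitrary free pair, the lemma follows. ∎

*Proof of Theorem 6.* The claim is trivial if some $f_i$ is zero, so assume that none is.

*Step 1 (Linearization).* Because $d$ is even, $\mathbb R_d[x]$ has a basis consisting of $1$ and polynomials of the form $1+q^2$. Append this basis to $f$. A product of appended polynomials is $1$ plus an SOS, so a certificate for the longer list gives one for the original list. The length grows only by $N$, and we continue to call it $m$.

Write $f_i(x)=\ell_i(u(x))$, with $\ell_i$ linear. These forms span the dual of $\mathbb R^N$. If $P^\circ$ is empty, Gordan's theorem gives $\sum_i\lambda_if_i=0$ with $\lambda\ge0$ and $\lambda\ne0$. Then $0\in U^1_d(f)$, and we are done.

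So assume that $P^\circ\ne\emptyset$. We have $P^\circ\cap\mathcal V=\emptyset$. Indeed, if $c=c_1u(x)$ lay in $P^\circ$, the constraint $1$ would give $c_1>0$, and then all $f_i(x)$ would be positive.

*Step 2 (An ellipsoid for each positive vector).* Take $v_j$ and $\beta(t)$ from Lemma 13, and $a(\beta)$ from Lemma 14. By parts (a) and (b) of Lemma 14, $a(\beta(t))$ is free for every $t\in\mathbb R^m_{>0}$. This holds whether or not $t$ has the form $\ell(u)$.

Now substitute $t=f(x)$, and write $a(\beta(f(x)))=(c(x),H(x))$. Its entries have degree $O(m)$. Lemma 13 gives the polynomial identity
$$c(x)=c_1(x)\,u(x).\tag{12}$$

*Step 3 (One identity for each blocking set).* For $\Psi\in\mathcal F$, put $F_\Psi(t)=\Psi(a(\beta(t)))$. There are at most $m^{N-1}$ monomials $\beta_j$. Each has degree at most $2m$ and exactly $N-1$ odd exponents. So $F_\Psi$ has degree $O(m)$ and $m^{O(1)}$ monomials, each with $O(1)$ odd exponents.

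Let $J\subset\mathcal F$ be blocking, and let $t>0$. By Step 2 and Lemma 14(c), some $\Psi\in J$ satisfies
$$F_\Psi(t)\ge\eta\,\|\Psi\|_{a(\beta(t))}\ge\eta R^{-2\deg\Psi}\,F_\Psi^{\rm abs}(t).$$
The middle term is positive, so this $F_\Psi$ is nonzero. Theorem 5 applies to the nonzero $F_\Psi$ with $\Psi\in J$, and its constant depends only on $l$ and $d$. We obtain
$$\sum_{\Psi\in J}\sigma_{J,\Psi}\,\Psi(c(x),H(x))=\upsilon_J,\qquad\sigma_{J,\Psi}\in T^k_D(f),\quad\upsilon_J\in U_D^k(f).\tag{13}$$
We may take either $D=O(m)$ and $k=m$, or $D=O(m\log m)$ and $k=O(1)$.

*Step 4 (A system independent of the instance).* Treat $x$, $c$, and $H$ as independent variables. Add variables $w_J$ and $z_{J,\Psi}$ for all blocking $J\subset\mathcal F$ and all $\Psi\in J$. Consider the system
$$c=c_1u(x),\qquad z_{J,\Psi}\ge0,\qquad w_J>0,\qquad\sum_{\Psi\in J}z_{J,\Psi}\Psi(c,H)=w_J.\tag{14}$$
It has no real solution. At a solution we would have $c\in\mathcal V$, so $J=\{\Psi\in\mathcal F:\Psi(c,H)\le0\}$ would be blocking by Lemma 15. The equation for this $J$ would give $w_J\le0$.

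Theorem 2 gives a certificate for (14). The system depends only on $l$ and $d$, so the certificate has degree $O(1)$. Substitute into it
$$c=c(x),\qquad H=H(x),\qquad z_{J,\Psi}=\sigma_{J,\Psi},\qquad w_J=\upsilon_J .$$
The ideal part vanishes by (12) and (13). By (2), the power of $\prod_Jw_J$ becomes an element of $U^{Ck}_{CD}(f)$, and the remaining part becomes an element of $T^{Ck}_{CD}(f)$. Hence $0\in U^{Ck}_{CD}(f)$. Since the product order never needs to exceed the length of the list, the two choices of $(D,k)$ give the two claims. ∎

### C. Theorem 8 (Products of at Most $l$ Constraints)

A *quadratic module* in a commutative ring contains $1$ and is closed under addition and under multiplication by squares. A *semiordering* is a quadratic module $S$ such that $S\cup-S$ is the whole ring and $S\cap-S$ is a prime ideal. We use three classical facts.

1. A quadratic module that does not contain $-1$ is contained in a semiordering $S$. This induces a semiordering on the fraction field of the quotient by $S\cap-S$ [28, Ch. 5].
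2. Over a field of transcendence degree at most $l$ over an algebraically closed field, every quadratic form in more than $2^l$ variables has a nontrivial zero (Tsen–Lang; see [27, Ch. 5]).
3. An isotropic Pfister form is hyperbolic [27, Ch. 2].

**Lemma 16.** *For all $l$, $d$, and $n$ there is a bound $B$ with the following property. For all $g_1,\dots,g_n\in\mathbb R_d[x]$ and all $\delta>0$, some SOS $\sigma$ of degree at most $B$ satisfies*
$$\sigma\cdot(g_1\cdots g_n+\delta)\in1+T_B^l(g_1,\dots,g_n).$$

*Proof.* For fixed $B$, the existence of this identity is a first-order condition on $\delta$ and the coefficients. By the compactness theorem, it suffices to find an identity of some degree over every real closed field.

Suppose that there is none. Then $-1$ is not in the quadratic module generated by $-(g_1\cdots g_n+\delta)$ and the $g_I$ with $|I|\le l$. By the first fact, the images of these elements lie in a semiordering $S$ of a field $K$, of transcendence degree at most $l$ over the ground field. We show by induction on $|I|$ that every $g_I$ lies in $S$. This gives $-\delta\in S$, which is a contradiction because $\delta$ is a nonzero square.

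Let $|I|>l$. We may assume that $g_I\ne0$ in $K$. Split $I$ into $l+1$ nonempty parts, with products $c_1,\dots,c_{l+1}$. By induction, $c_J\in S$ for every proper subset $J$ of $\{1,\dots,l+1\}$. Consider the Pfister form $\varphi(w)=\sum_Jc_Jw_J^2$, which has $2^{l+1}$ variables.

If $\varphi$ were isotropic over $K$, it would vanish on a subspace of dimension $2^l\ge2$. It would then have a nontrivial zero whose coordinate at the full set $J$ is zero. This is impossible, since a nonempty sum of nonzero elements of $S$ is nonzero. So $\varphi$ is anisotropic over $K$.

By the second fact, $\varphi$ has a nontrivial zero $u+\sqrt{-1}\,v$ over $K(\sqrt{-1})$. Thus $\varphi(u)=\varphi(v)$ and $\sum_Jc_Ju_Jv_J=0$. The common value $h=\varphi(u)$ is nonzero by anisotropy. Lagrange's identity gives
$$h^2=\sum_{\{J,J'\},\,J\ne J'}(u_Jv_{J'}-u_{J'}v_J)^2\,c_Jc_{J'} .$$
Multiply by $g_I=c_1\cdots c_{l+1}$. Each $c_Jc_{J'}g_I$ is a square times the product indexed by the complement of $J\triangle J'$, which is a proper subset. So $h^2g_I\in S$, and hence $g_I\in S$. ∎

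*Proof of Theorem 8.* Let $\gamma<p^*$, and append $\gamma-p$ to $g$.

*Step 1 (Bounds from the box).* We have $1-x_j^2=(1-x_j)^2+2x_j(1-x_j)$. Telescoping gives $1-x^{2\alpha}\in T^1_{2|\alpha|}(g)$. Also,
$$2\pm2x^{\alpha+\alpha'}=(x^\alpha\pm x^{\alpha'})^2+(1-x^{2\alpha})+(1-x^{2\alpha'}).$$
So every polynomial $q$ has a constant $\lambda_q>0$ with
$$\lambda_q-q\in T^1_{\deg q+1}(g).\tag{15}$$

*Step 2 (A short certificate).* Let $D=O(m\log m)$ and $\kappa$ be as in Theorem 7(b). By Carathéodory's theorem for cones,
$$-1=\sum_{\nu=1}^Ls_\nu^2\,g_{I_\nu},\qquad|I_\nu|\le\kappa,\qquad L\le\dim\mathbb R_D[x]=O(D^l),$$
where each term is nonzero and has degree at most $D$. By (15), we can choose $\delta>0$ so that $\mu_0=\frac12-\delta\sum_\nu s_\nu^2$ lies in $T^1_{D+1}(g)$. Then
$$0=\tfrac12+\mu_0+\sum_\nu s_\nu^2\,(g_{I_\nu}+\delta).\tag{16}$$

*Step 3 (Clearing the long products).* Lemma 16 gives SOS polynomials $\sigma_\nu$ of degree $O(1)$ with
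$$\sigma_\nu(g_{I_\nu}+\delta)=1+\mu_\nu,\qquad\mu_\nu\in T^l_{O(1)}(g).$$
Multiply (16) by $\Pi=\prod_\nu\sigma_\nu^2$. Each $\Pi\,(g_{I_\nu}+\delta)$ is an SOS times $1+\mu_\nu$. Therefore
$$-\Pi\in T^l_{O(D^l)}(g).\tag{17}$$

*Step 4 (Removing the multiplier).* Apply (15) to $q=(g_{I_\nu}+\delta)^2$. Then
$$\lambda_q\sigma_\nu^2=1+2\mu_\nu+\mu_\nu^2+\sigma_\nu^2(\lambda_q-q)\in1+T^l_{O(1)}(g).$$
By (3), $\Pi-c\in T^l_{O(D^l)}(g)$ for some $c>0$. Adding (17) and dividing by $c$ gives $-1\in T^l_{O(D^l)}(g)$. Since $D=O(m\log m)$, the theorem follows. ∎
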